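# Exact Critical Decay Rates for Labeled Subtree Features and Elastic Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückert showed that linear classifiers on infinitely many substructure features can have finite capacity when large instances are rare, and asked how tight his bounds are. We determine the exact thresholds for subtree and subgraph features. We assume that the weights lie in the Euclidean unit ball and that the instance size is at least $i$ with probability at most $\alpha^i$. Capacity is the mean squared norm of the feature vector, which governs the generalization bound for Lipschitz losses. For subtree features on unordered trees with $l$ vertex labels, the worst-case capacity is finite if and only if $\alpha<(2^{l+1}+1)^{-l/(l+1)^2}$. This threshold always exceeds $1/2$, whereas the known sufficient condition was $\alpha<0.3383\ldots/l$. The proof determines, up to a factor depending only on $l$, the maximum number of distinct subtrees of a labeled tree, extending the $\Theta(5^{k/4})$ theorem of Czabarka, Székely and Wagner from one label to any number. For subgraph patterns with $i$ edges, of which up to $(\tau+o(1))\,i/\ln i$ may be elastic, the threshold is $1/(1+e^\tau)$.

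**Key words:** capacity control, partially ordered features, nonisomorphic subtrees, elastic edges, lower bounds

## 1 Introduction

In this paper we study how rare large instances have to be for classification with substructure features to generalize. Consider a learner that represents a labeled tree or a molecular graph by one bit for each possible substructure. It has infinitely many features, but small instances activate only a few. Rückert [7] turned this observation into a generalization bound with capacity term $\sum_i d_i\lambda_i$, where $d_i$ counts the features of size $i$ and $\lambda_i$ measures the probability of instances of at least that size. If $\lambda_i\le\alpha^i$, the term is finite for rooted trees with $l$ labels when $\alpha<0.3383\ldots/l$. For subgraphs it diverges for every $\alpha$. He also proposed patterns with *elastic edges* as a way to raise the capacity, and left lower bounds as an open question.

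In the first part of the paper we settle this question for subtree features on unordered trees. What matters is how many distinct subtrees fit into a single tree. We show that the maximum for $k$ vertices is $\Theta_l(\gamma_l^k)$, where

$$\gamma_l:=\left(2^{l+1}+1\right)^{l/(l+1)^2}.$$

As a consequence, $d_i$ can be replaced by $\gamma_l^i$ in Rückert's bound, and by no smaller exponential.

The closest earlier result is due to Czabarka, Székely and Wagner [3]. They proved the case $l=1$, where $\gamma_1=5^{1/4}$, by an induction that ends in a computer check of 576 cases. We follow them in reducing to rooted trees and in attaching copies of one gadget to a path. Our upper bound for $l\ge2$ uses a different argument, which needs no computer. Related counts have been studied for leaf-induced subtrees [2] and for induced subgraphs of random graphs [6], and margin bounds for Weisfeiler–Leman kernels appear in [5]. We know of no earlier determination of the growth rate for unordered trees with two or more labels.

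In the second part we measure the cost of elastic edges on graphs. If a pattern with $i$ edges may have $o(i/\ln i)$ elastic ones, the critical value of $\alpha$ is $1/2$. If their number is unrestricted, no exponential decay suffices. We determine the whole transition between these cases. Finally, we show that beyond the threshold for graphs, no learning algorithm attains the rate $n^{-1/2}$ for the ramp loss.

## 2 Background

We first fix the setting. Instances are finite labeled trees or graphs, and we include the empty instance, of size zero. The size $|x|$ is the number of vertices for trees and the number of edges for graphs. We identify $x$ with its binary feature vector, so that $\|x\|^2$ is the number of features occurring in $x$. The empty feature occurs in every instance.

A *subtree* is a connected subgraph of a tree. Trees are unordered, and isomorphisms preserve labels. In the rooted setting, subtrees inherit the parent relation and isomorphisms preserve it. There is one subtree feature for each isomorphism class.

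A sample of $n$ pairs $(x,y)$ with $y\in\{-1,1\}$ is drawn i.i.d. from a distribution $P$. Let $\mathcal B$ be the Euclidean unit ball. For a loss $\ell$ and $w\in\mathcal B$, let $\varepsilon_w$ and $\hat\varepsilon_w$ be the expectation and the sample mean of $\ell(y\,w^Tx)$. The *overfitting penalty* and the *capacity* are

$$\Delta_n:=\mathbf E\sup_{w\in\mathcal B}(\varepsilon_w-\hat\varepsilon_w),\qquad C(P):=\mathbf E\|x\|^2 .$$

We put $\lambda_i:=\Pr[|x|\ge i]$ and say that $P$ has *decay* $\alpha\in(0,1)$ if $\lambda_i\le\alpha^i$ for all $i$. (The formula for $\lambda_i$ in [7] is a maximum of point masses. The proof of Theorem 3 there needs $\lambda_i$ to bound the frequency of each feature of size $i$. This holds for tail probabilities but can fail for point masses, so we use tail probabilities.)

Let $C^*(\alpha)$ be the supremum of $C(P)$ over all distributions with decay $\alpha$, and let $M_k:=\max_{|x|\le k}\|x\|^2$. Then

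$$C^*(\alpha)=(1-\alpha)\sum_{k\ge0}\alpha^kM_k. \tag{1}$$

Indeed, $M_k$ is nondecreasing and $|x|$ is stochastically dominated by a geometric variable. Equality holds when a maximizer for $M_k$ is drawn with probability $(1-\alpha)\alpha^k$.

## 3 Subtree Features

We first check that lower bounds on $C(P)$ are lower bounds on overfitting. We then count subtrees and derive the critical decay rate.

### 3.1 Capacity and Overfitting

The following proposition uses only standard tools. Part (a) is the argument of [1, 7], stopped before $C(P)$ is estimated by $\sum_i d_i\lambda_i$.

**Proposition 1.** *(a) For every $L$-Lipschitz loss, $\Delta_n\le2L\sqrt{C(P)/n}$. If the loss takes values in $[0,1]$, then with probability at least $1-\delta$ all $w\in\mathcal B$ satisfy*

$$\varepsilon_w\le\hat\varepsilon_w+2L\sqrt{\frac{C(P)}n}+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

*(b) Let $y$ be a fair coin independent of $x$, and allow $C(P)=\infty$. For the hinge loss $\max\{0,1-z\}$,*

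$$\liminf_n\sqrt n\,\Delta_n\ge\sqrt{C(P)/(2\pi)}.$$

*Moreover, for every $A<\sqrt{2C(P)/\pi}$ there are $L>0$ and an $L$-Lipschitz loss with values in $[0,1]$ for which $\liminf_n\sqrt n\,\Delta_n\ge AL$.*

*Proof.* With Rademacher variables $\sigma_i$, symmetrization and contraction give $\Delta_n\le\frac{2L}n\mathbf E\|\sum_i\sigma_ix_i\|\le2L\sqrt{C(P)/n}$. McDiarmid's inequality completes (a).

For (b), restrict $w$ and $x$ to $m$ features. Then $x$ takes finitely many values. By the central limit theorem and Fatou's lemma, $\liminf\sqrt n\Delta_n\ge\mathbf E\sup_wG_w$, where $G$ is the centered Gaussian process with the covariance of $\ell(y\,w^Tx)$.

Suppose that $(\ell(-z)-\ell(z))/2$ has slope at least $c$ on $[-\sqrt m,\sqrt m]$. Taking the variance over $y$ alone gives

$$\mathbf E(G_w-G_{w'})^2\ge c^2\,\mathbf E\big((w-w')^Tx\big)^2 .$$

By the Sudakov–Fernique inequality [8], a centered Gaussian process with larger increment variances has a larger expected supremum. Hence, for $g\sim N(0,\mathbf E\,xx^T)$,

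$$\mathbf E\sup_wG_w\ge c\,\mathbf E\|g\|\ge c\Big(\sum_{j\le m}(\mathbf E|g_j|)^2\Big)^{1/2}=c\sqrt{\tfrac2\pi\,\mathbf E\|x\|^2}.$$

The hinge loss has $c=1/2$. The loss $1/2-Lz$, clipped to $[0,1]$, has $c=L$ if $L=1/(2\sqrt m)$. Letting the $m$ features exhaust the feature set gives both claims. ∎

### 3.2 The Number of Distinct Subtrees

For a rooted tree $T$, let $r(T)$ be the number of nonisomorphic subtrees that contain the root.

**Theorem 1.** *Every rooted tree $T$ with labels from a set of size $l\ge1$ satisfies $r(T)\le\gamma_l^{|T|}$, and equality holds for a tree with $(l+1)^2$ vertices. For rooted as well as unrooted subtree features,*

$$\tfrac12\,\gamma_l^{\,k-(l+1)^2-6}\le M_k\le\sum_{i=0}^k\gamma_l^i .$$

The proof is in the Appendix. In the extremal tree, the root has two children of each label. One is a leaf, and the other carries $l$ leaves with distinct labels. Each such pair can be cut back in $2^{l+1}+1$ different ways, so the tree has $(2^{l+1}+1)^l$ distinct subtrees containing the root.

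### 3.3 The Critical Decay Rate

**Theorem 2.** *For subtree features on trees with $l$ labels, every distribution satisfies $C(P)\le\sum_{i\ge0}\gamma_l^i\lambda_i$. If $\alpha<1/\gamma_l$, then*

$$\frac{b_l}{1-\gamma_l\alpha}\le C^*(\alpha)\le\frac1{1-\gamma_l\alpha},$$

*where $b_l>0$ depends only on $l$. If $\alpha\ge1/\gamma_l$, then some distribution with decay $\alpha$ has infinite capacity, and $\sqrt n\,\Delta_n\to\infty$ for the hinge loss.*

*Proof.* Theorem 1 gives $\|x\|^2\le\sum_{i\le|x|}\gamma_l^i$. Taking expectations yields both upper bounds. For the lower bounds, insert Theorem 1 into (1). This gives $b_l=\frac12(1-1/\gamma_l)\gamma_l^{-(l+1)^2-6}$ when $\alpha<1/\gamma_l$, and a divergent series otherwise. The last claim is Proposition 1(b). ∎

**Table 1.** Thresholds on $\alpha$ for finite capacity of subtree features.

| Number of labels | 1 | 2 | 3 | 5 | 10 | $l\to\infty$ |
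|---|---|---|---|---|---|---|
| Sufficient by [7] | 0.338 | 0.169 | 0.113 | 0.068 | 0.034 | 0 |
| Exact, $1/\gamma_l$ | 0.669 | 0.614 | 0.588 | 0.560 | 0.533 | 1/2 |

The exact threshold exceeds $1/2$ because $r(T)\le2^{|T|-1}$, and it equals $\frac12+\frac{\ln2}{2l}+O(l^{-2})$. Thus the earlier condition is too strict by a factor that grows linearly in $l$.

## 4 Elastic Edges

We now let the instances be connected simple graphs with vertex labels from a finite set. A *pattern* is such a graph in which each edge is marked as rigid or elastic. Following [7], it occurs in $x$ if there is a label-preserving injection of its vertices that takes rigid edges to edges and elastic edges to paths, with all these edges and paths pairwise edge-disjoint.

### 4.1 The Cost of Elasticity

Given a *budget* $t:\mathbb N\to\mathbb N$, we use as features all patterns with $i$ edges of which at most $t(i)$ are elastic, for all $i$. Ordinary subgraph features have $t=0$. The experiments in [7] use $t=1$.

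**Theorem 3.** *Suppose that $t(i)\ln i/i\to\tau\in[0,\infty]$. Then $M_k^{1/k}\to1+e^\tau$. Hence $C^*(\alpha)$ is finite if $\alpha<1/(1+e^\tau)$ and infinite if $\alpha>1/(1+e^\tau)$.*

The proof is in the Appendix. The case $\tau=0$ shows that exponential decay of the instance size does suffice for subgraph features, provided $\alpha<1/2$. It also shows that a bounded number of elastic edges does not move the threshold. At the other extreme, a budget of $t(i)=\lfloor\eta i\rfloor$ with any $\eta>0$ gives infinite worst-case capacity for every $\alpha$.

### 4.2 Lower Bounds for All Algorithms

Proposition 1(b) concerns uniform deviations, and its bounded loss depends on $P$. One might hope that a fixed bounded loss or a better algorithm avoids these thresholds. We therefore consider the ramp loss $\ell(z)=\min\{1,\max\{0,(1-z)/2\}\}$.

**Theorem 4.** *Assume one of the following.*

1. *The features are as in Theorem 3, and $\alpha>1/(1+e^\tau)$.*
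2. *The features are rooted subtrees of trees with $l\ge4$ labels, and $\alpha>2^{-p/(p+1)}$, where $p=\lfloor l/4\rfloor$.*

*Then every learning algorithm, linear or not, has expected ramp loss $\varepsilon$ satisfying*

$$\limsup_{n\to\infty}\ \sqrt n\,\sup_P\Big(\varepsilon-\inf_{w\in\mathcal B}\varepsilon_w\Big)=\infty,$$

*where $P$ ranges over the distributions with decay $\alpha$.*

The proof is in the Appendix. When $C^*(\alpha)$ is finite, Proposition 1(a) shows that empirical risk minimization has expected excess loss $O(n^{-1/2})$. For graphs, $1/(1+e^\tau)$ is therefore also the exact threshold for learning at this rate. For rooted trees, Theorems 2 and 4 place the corresponding threshold at $\frac12+\Theta(1/l)$, but do not determine it exactly.

## 5 Conclusion

We have determined how far Rückert's capacity estimates for subtree and subgraph features can be improved when the instance size has an exponential tail. For unordered trees with $l$ labels the critical decay is $(2^{l+1}+1)^{-l/(l+1)^2}$, and below it we know the worst-case capacity up to a factor depending only on $l$. For graphs the critical decay is $1/2$ without elastic edges. It falls to zero as their number passes through the order $i/\ln i$.

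Several questions remain. We do not know the exact threshold for trees under one fixed bounded loss, and Theorem 3 does not treat the critical value itself. Our extremal graphs also have unbounded degree, so it would be interesting to find the thresholds under the degree bounds that hold for molecules.

## 6 Appendix

### 6.1 Proof of Theorem 1

For $l=1$, the inequality $r(T)\le5^{|T|/4}$ is Proposition 3 of [3]. We now prove $r(T)\le\gamma_l^{|T|}$ for $l\ge2$. Write

$$q=2^l,\qquad\theta=(2q+1)^{1/(l+1)^2},\qquad\gamma=\gamma_l=\theta^l,\qquad\kappa=\theta^{l+1}.$$

Then $\kappa^{l+1}=2q+1$, so $\kappa>2$ and $\gamma^{l+1}=\kappa^l=(2q+1)/\kappa>q$.

**Lemma 1.** *For $l\ge2$ the following hold.*

*(a) $\theta\ge1+\frac1{2l}\ge1+\frac1q$. If $l\ge3$, then also $\theta^2\ge1+\frac3q$.*

*(b) $2\gamma^l\ge q+1$.*

*(c) $\kappa\ge2+\frac{3q-2}{2q^3}$.*

*Proof.* (a) We have $\theta>2^{1/(l+1)}$. This exceeds $5/4$ for $l=2$, and it is at least $1+\frac{\ln2}{l+1}\ge1+\frac1{2l}$ for $l\ge3$. Also $q\ge2l$. For $l=3$ we have $\theta^2>\sqrt2>11/8$. For $l\ge4$ we have $\theta^2\ge1+1/l\ge1+3/q$.

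(b) Since $\kappa=2(1+\frac1{2q})^{1/(l+1)}$, we have $\kappa^2\le2(2q+1)/q$. Hence $\gamma^l=(2q+1)\theta/\kappa^2\ge q\theta/2\ge(q+1)/2$.

(c) For $l=2$ the claim is $(133/64)^3\le9$, which is true. For $l\ge3$ we have $l+1\le q/2$, so

$$\kappa-2\ge\frac{2\ln(1+\frac1{2q})}{l+1}\ge\frac2{(2q+1)(l+1)}\ge\frac3{2q^2}.\qquad∎$$

A *pruning* of a rooted forest $F$ is a subforest induced by a vertex set that is closed under taking parents. Let $s(F)$ be the number of nonisomorphic prunings, including the empty one. Call $F$ *uniform* if all its roots have the same label.

Deleting the root of a tree $T$ and grouping the components by root label gives $l$ uniform forests $F_1,\dots,F_l$, some of which may be empty. Clearly

$$r(T)=\prod_{a=1}^ls(F_a). \tag{2}$$

We say that $T$ *misses* $D$ labels if exactly $D$ of these forests are empty, and that $T$ is *full* if $D=0$. By (2) and $\theta^l=\gamma$, it suffices to prove

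$$s(F)\le\theta\gamma^{|F|}\qquad\text{for every uniform forest }F. \tag{3}$$

The key step is to account for prunings that different components have in common. Put $\beta(N)=\binom{q+N-1}Nq^{-N}$.

**Lemma 2.** *Let $F$ be uniform with components $T_1,\dots,T_m,U_1,\dots,U_h$, where the $T_j$ are full and the $U_i$ are arbitrary. Let $N$ be a sum of independent Bernoulli variables with means $p_j=q/r(T_j)$, and let $z=\sum_i1/r(U_i)$. Then*

$$s(F)\le\prod_jr(T_j)\prod_ir(U_i)\cdot\mathbf E\left[\beta(N)\left(1+\tfrac Nq+z\right)\right].$$

*Proof.* A *star* consists of a root, carrying the common root label, and a set of children with distinct labels. There are $q$ stars, including the bare root. Each of them is a pruning of each $T_j$.

Given a pruning of $F$, call $T_j$ *small* if its part of the pruning is empty or a star. Call $U_i$ *small* if its part is empty or the bare root. Fix the set of small components, say $N$ of the $T_j$ and $e$ of the $U_i$. Up to isomorphism, each other $T_j$ has $r(T_j)-q$ possible parts, and each other $U_i$ has $r(U_i)-1$.

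The small parts together form a multiset of at most $N+e$ stars, of which at most $N$ have an edge. There are $\binom{q+N}N$ multisets with at most $N$ stars. A multiset with $N+i$ stars, where $1\le i\le e$, consists of $i$ bare roots and a multiset of exactly $N$ stars. So the small parts have at most

$$\binom{q+N}N+e\binom{q+N-1}N=q^N\beta(N)\left(1+\tfrac Nq+e\right)$$

isomorphism types.

Now sum over all sets of small components and divide by $\prod_jr(T_j)\prod_ir(U_i)$. The result is the expectation of $\beta(N)(1+N/q+e)$ when the components are small independently, $T_j$ with probability $p_j$ and $U_i$ with probability $1/r(U_i)$. Since $e$ is independent of $N$ and has mean $z$, the lemma follows. ∎

**Lemma 3.** *A uniform forest with $k$ vertices, where $1\le k\le l+1$, satisfies $s(F)\le2\gamma^{k-1}$.*

*Proof.* Lemma 2 with $m=0$ gives $s(F)\le\prod_ir(U_i)\,(1+\sum_i1/r(U_i))$. This bound is increasing in each $r(U_i)$, and $r(U_i)\le2^{|U_i|-1}$. It is therefore at most

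- $2^{k-1}+1$ if $h=1$,
- $2^{k-2}+2^{|U_1|-1}+2^{|U_2|-1}\le2^{k-1}+1$ if $h=2$,
- $2^{k-h}(1+h)\le2^{k-1}$ if $h\ge3$.

The function $u\mapsto(2^u+1)\gamma^{-u}$ is convex. It equals $2$ at $u=0$ and is at most $2$ at $u=l$ by Lemma 1(b). Take $u=k-1$. ∎

*Proof of (3).* We use induction on $|F|$, the empty forest being trivial. By (2) and the induction hypothesis, a component $T$ of $F$ that misses $D$ labels satisfies

$$2^{l-D}\le r(T)\le\theta^{-D}\gamma^{|T|}. \tag{4}$$

Let $T_1,\dots,T_m$ be all full components of $F$. Let the remaining components $U_i$ miss $D_i\ge1$ labels, and put $D=\sum_iD_i$. With $N$ as in Lemma 2, define

$$g=\prod_j\frac{r(T_j)}{\gamma^{|T_j|}},\qquad\Phi(u)=g\,\mathbf E\left[\beta(N)\left(1+\tfrac Nq+u\right)\right].$$

By (4), every factor of $g$ is at most $1$. Lemma 2 and (4) give

$$s(F)\le\gamma^{|F|}\,\theta^{-D}\,\Phi(z),\qquad z\le\sum_i2^{D_i}/q .$$

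It remains to show that $\Phi(z)\le\theta^{D+1}$.

We have $\beta(0)=\beta(1)=1$. For $N\ge2$, since $q\ge4$,

$$\frac{\beta(N)}{\beta(N-1)}=\frac{q+N-1}{qN}\le\frac{N+3}{4N}.$$

Hence $\beta(N)\le\frac52\,2^{-N}$ and $\beta(N)(1+N/q)\le\frac{15}{16}$ for $N\ge2$. So $\Phi$ is affine with slope in $[0,1]$, and for $u\ge0$,

$$\Phi(u)\le g\left(1+\Pr[N=1]/q+u\right). \tag{5}$$

We claim that

$$\Phi(0)\le\theta,\qquad\Phi(2/q)\le\theta^2,\qquad\Phi(1)\le\kappa. \tag{6}$$

The first inequality follows from (5) and Lemma 1(a), and so does the second if $l\ge3$. For what remains we distinguish two cases.

*Case 1: $g\le q/\gamma^{l+1}$.* Then (5) gives $\Phi(1)\le(2q+1)/\gamma^{l+1}=\kappa$. For $l=2$ it also gives $\Phi(1/2)\le7/\theta^6<\theta^2$, because $\theta^9=9$ and $7^9<9^8$.

*Case 2: $g>q/\gamma^{l+1}$.* Then $r(T_j)>q\gamma^{|T_j|-l-1}$ for every $j$. If all $l$ forests below the root of $T_j$ had at most $l+1$ vertices, then (2) and Lemma 3 would give $r(T_j)\le q\gamma^{|T_j|-l-1}$. So one of them has at least $l+2$ vertices, and $|T_j|\ge2l+2$. It follows that $r(T_j)>q\gamma^{l+1}>q^2$, that is, $p_j<1/q$.

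In particular,

$$\Pr[N=1]\le\Pr[N\text{ is odd}]=\tfrac12\Big(1-\prod_j(1-2p_j)\Big)\le\tfrac12 .$$

For $l=2$, (5) now gives $\Phi(1/2)\le13/8<\theta^2$, because $(13/8)^9<81$.

To bound $\Phi(1)$, put $c=1+1/q$. For all $N$ we have

$$\beta(N)(2+N/q)\le2(1+cN)2^{-N}.$$

This is an equality for $N\le1$, and it follows from $\beta(N)\le\frac52\,2^{-N}$ for $N\ge2$. The expectation $\mathbf E[(1+cN)2^{-N}]$ is affine in each $p_j$. Over $[0,1/q]^m$ it is therefore largest when some number $i$ of the $p_j$ equal $1/q$ and the others vanish. With $v=1/(2q-1)$, its value is then

$$\frac{1+civ}{(1+v)^i}.$$

This increases from $i$ to $i+1$ exactly when $i<(2q-1)/(q+1)$, a number strictly between $1$ and $2$. So it is largest at $i=2$, where it equals $1+(3q-2)/(4q^3)$. Lemma 1(c) yields $\Phi(1)\le\kappa$, which completes (6).

We can now show that $\Phi(z)\le\theta^{D+1}$.

- If $D=0$, then $z=0$ and (6) applies.
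- If $1\le D\le l$, then $z\le2^D/q$. The function $D\mapsto\theta^{-D}\Phi(2^D/q)$ is a nonnegative combination of exponentials, hence convex. By (6) it is at most $\theta$ at $D=1$ and at $D=l$, and so also in between.
- If $D>l$, we use $2^{D_i}/q\le D_i/l$, which holds because $2^d/d$ is nondecreasing on the positive integers. Thus $z\le D/l$. Since $\Phi$ has slope at most $1$ and $\kappa>2$, Lemma 1(a) gives

$$\Phi(z)\le\kappa+\frac{D-l}l\le\kappa\left(1+\frac{D-l}{2l}\right)\le\kappa\,\theta^{D-l}=\theta^{D+1}.$$

This proves (3). ∎

*The remaining claims.* Let $l\ge1$, and let $G$ be the tree described in Section 3.2. It has $1+l(l+2)=(l+1)^2$ vertices. For each label, a pruning of the corresponding pair of branches is empty, a single star, or a bare root together with a star. These are $2q+1$ types, so $r(G)=(2q+1)^l=\gamma^{|G|}$.

For the upper bound on $M_k$, root the instance arbitrarily if it is unrooted, and list its vertices with parents before children. The $j$-th vertex has at most $k-j+1$ descendants, itself included. It is therefore the top vertex of at most $\gamma^{k-j+1}$ nonisomorphic subtrees. Summing over $j$ and adding the empty feature gives the bound.

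For the lower bound we may assume $k\ge6$. Put $m=\lfloor(k-6)/(l+1)^2\rfloor$. Take a path with $m+6$ vertices, rooted at one end, and identify each of its $m$ middle vertices with the root of a copy of $G$. Consider the subtrees that contain the whole path. Since $G$ has height two, the path is the unique longest path in each of them. An isomorphism between two of them must therefore fix or reverse the path. This gives at least $r(G)^m/2$ isomorphism classes, as required. ∎

### 6.2 Proof of Theorem 3

By (1), it suffices to prove the limit.

*Upper bound.* Let $\tau<\sigma<\infty$, and let $x$ have at most $k$ edges. At most $k+2$ patterns without edges occur in $x$. Any other occurring pattern is determined by the images of its $a$ rigid edges and by the images of the endpoint pairs of its $j$ elastic edges.

Edge-disjointness gives $a+j\le k$. For large $k$, either $a+j\le k/\ln^2k$, or the budget gives $j\le\sigma(a+j)/\ln k$. In both cases, $j=O(k/\ln k)$ and $j\ln k\le\sigma a+o(k)$. The number of choices for the endpoint pairs is thus at most

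$$\binom{k^2}j\le k^j(ek/j)^j\le e^{\sigma a+o(k)}.$$

Summing over $a$ and $j$ gives

$$M_k\le e^{o(k)}\sum_a\binom kae^{\sigma a}=(1+e^\sigma)^{k+o(k)}.$$

Now let $\sigma$ decrease to $\tau$.

*Lower bound.* Call $K$ instances a *private family* if each of them has $K$ features that occur in none of the others. Let $0\le\sigma<\tau$, or let $\sigma=0$ if $\tau=0$. We construct a private family of $(1+e^\sigma)^{k-o(k)}$ graphs with $k$ edges. All vertices will have the same label.

Take a set $V$ of $v=\lfloor k/\ln^2k\rfloor$ vertices and $h=\lceil\ln^{3/2}k\rceil$ further vertices, called hubs. The *frame* $B$ consists of a spanning path on $V$ and all edges between $V$ and the hubs. It has $b=o(k)$ edges. A *host* is a graph $B\cup E$, where $E$ consists of $u=k-b$ of the $Z=k^{2-o(1)}$ remaining pairs in $V$. Put

$$a=\left\lceil\frac{e^\sigma}{1+e^\sigma}\,u\right\rceil\ge\frac u2,\qquad j=\left\lfloor\frac{\sigma a}{\ln k}\right\rfloor .$$

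Fix a host. We consider patterns on $V$ whose rigid edges are the spanning path and a set $A\subseteq E$ of size $a$. Their elastic edges form a set $J$ of $j$ pairs that are not host edges, with maximum degree at most $\lfloor h/2\rfloor$.

Each such pattern occurs in the host. Indeed, each edge of $J$ meets fewer than $h$ others, so $J$ has a proper edge coloring with $h$ colors. Routing every edge through the hub of its color gives edge-disjoint paths in $B$. The pattern also respects the budget. Its number $i$ of edges lies between $a$ and $k$, so $t(i)\ge\sigma i/\ln i\ge j$ for large $k$.

To count these patterns, choose the pairs of $J$ one at a time. At every step, at most $2j/\lfloor h/2\rfloor=o(v)$ vertices have reached the degree limit, and at most $2k$ pairs are host edges or already chosen. So at least $v^2/3$ pairs are available, and the number of sets $J$ is at least

$$\frac{(v^2/3)^j}{j!}\ge\left(\frac{v^2}{3k}\right)^j=e^{\sigma a-o(k)}.$$

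Each isomorphism class arises from at most $v!=e^{o(k)}$ pairs $(A,J)$. By Stirling's formula, these patterns therefore give every host at least

$$K=\binom ua\,e^{\sigma a-o(k)}=(1+e^\sigma)^{k-o(k)}$$

distinct features, where $K$ does not depend on the host.

Finally, draw $K$ hosts independently, with $E$ uniform. Suppose that one of the above patterns for $B\cup E$ occurs in another host $B\cup E'$. Then some injection of $V$ maps some $a$-subset of $E$ into $B\cup E'$, and at least $a-b$ of the images lie in $E'$. This has probability at most

$$2^u\,(v+h)^v\,(u/Z)^{a-b}\le e^{-(1/2-o(1))\,k\ln k}.$$

Since $K=e^{O(k)}$, a union bound over pairs of hosts shows that some outcome is a private family. In particular $M_k\ge K$. Letting $\sigma$ tend to $\tau$ completes the proof. ∎

### 6.3 Proof of Theorem 4

We first show that for infinitely many $k$ there is a private family of $K$ instances of size $k$, with $K\alpha^k\to\infty$. In the first case this follows from Section 6.2, with $\sigma$ chosen so that $\alpha(1+e^\sigma)>1$.

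In the second case, fix $p$ disjoint groups of four labels. Take a path with $m+2$ vertices and fixed labels, rooted at one end. Attach $p$ leaves to each of its first $m$ vertices, choosing the label of the $j$-th leaf uniformly from the $j$-th group. The tree has $u=pm$ attached leaves and size $k=(p+1)m+2$. Draw $2^{u-2}$ such trees independently.

In each tree, consider the subtrees consisting of the path and at least $u/2$ attached leaves. There are at least $2^{u-1}$ of them, and they are pairwise nonisomorphic. An embedding of one of them into another tree must map the path to the path. It therefore requires the labels of the chosen leaves to agree, which has probability at most $4^{-u/2}=2^{-u}$. So each of these features occurs in some other tree with probability at most $1/4$.

By Markov's inequality, with probability at least $1/2$ a given tree shares at most half of these features with other trees. Some outcome thus contains a private family of size $K=2^{u-3}$. By the assumption on $\alpha$, we have $K\alpha^k\to\infty$.

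We finish with the standard argument about unseen points [4]. Let $x^1,\dots,x^K$ be the private family, and let $\xi_1,\dots,\xi_K$ be independent random signs. Give the example $(x^j,\xi_j)$ probability $\alpha^k/K$. Put the remaining mass on the empty instance, labeled by a fair coin. This distribution has decay $\alpha$.

Let $w$ have weight $\xi_j/K$ on $K$ private features of $x^j$, for each $j$, and weight zero elsewhere. Then $\|w\|=1$ and $w^Tx^j=\xi_j$, so $w$ has no loss on the family. Since $\ell(z)+\ell(-z)=1$, every predictor has expected loss $1/2$ on the empty instance.

Take $n=\lfloor K\alpha^{-k}/2\rfloor$. Each $x^j$ is absent from the sample with probability at least $1/2$. In that case any algorithm has expected loss $1/2$ on it, averaged over $\xi_j$. Hence, for some choice of the signs, the expected excess loss is at least $\alpha^k/4$. Since $\sqrt n\,\alpha^k=\Theta\big(\sqrt{K\alpha^k}\big)\to\infty$, the theorem follows. ∎

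## References

1. Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.*, 3:463–482, 2002.
2. Ann Clifton, Éva Czabarka, Audace Dossou-Olory, Kevin Liu, Sarah Loeb, Utku Okur, László Székely, and Kristina Wicke. Decks of rooted binary trees. arXiv:2311.02255, 2023.
3. Éva Czabarka, László A. Székely, and Stephan Wagner. On the number of nonisomorphic subtrees of a tree. arXiv:1601.00944, 2016.
4. Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
5. Billy J. Franks, Christopher Morris, Ameya Velingker, and Floris Geerts. Weisfeiler–Leman at the margin: when more expressivity matters. arXiv:2402.07568, 2024.
6. Michael Krivelevich and Maksim Zhukovskii. Non-isomorphic subgraphs in random graphs. arXiv:2505.14623, 2025.
7. Ulrich Rückert. Capacity control for partially ordered feature sets. In *Proceedings of ECML PKDD 2009*. Springer, 2009.
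8. Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
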